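# Lipschitz Classification with Distances to Small Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard margin Lipschitz classifier on a metric space always has a solution which is a linear combination of distances to sets of training points, while distances to single points need not even separate the classes. We ask how large the sets have to be. For $n$ training points, we show that the fraction of the optimal margin retained in the worst case by sets of size at most $k$ is $1-\exp(-\Theta(k^2/n))$. This holds for all $k$ from a constant times $n^{1/4}$ up to $\lfloor n/2\rfloor-1$. In particular, sets of size of order $\sqrt n$ are sufficient for a constant fraction of the margin in every metric space, and they are necessary already in Euclidean space. The full margin requires size exactly $\lfloor n/2\rfloor$, and merely separating the classes requires size $(1+o(1))\log_2 n$. For the soft margin classifier, no size guarantees an exact solution.

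## 1. Introduction

A support vector machine is a linear combination of functions each of which depends on one training point. Von Luxburg and Bousquet (2004) studied what remains of this property in a metric space $(\mathcal X,d)$. Their Lipschitz classifier solves

$$\text{minimize } L(f)\ \text{ subject to }\ y_if(x_i)\ge 1,\quad i=1,\dots,n,\tag{$*$}$$

where $L(f)$ is the Lipschitz constant of $f$ on $\mathcal X$ and $1/L(f)$ is its margin. They proved that $(*)$ has a solution which is a linear combination of the distances to the two classes. They also found four training points which no linear combination of distances to single training points separates. Such combinations form the hypothesis space of the linear programming machine (Graepel et al., 1999).

So the training points have to act in groups. How large must the groups be? We allow linear combinations of the functions $d(\cdot,A)$, where $A$ contains at most $k$ training points, and we denote by $\rho(n,k)$ the fraction of the optimal margin that can be guaranteed. Our main result is

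$$\rho(n,k)=1-e^{-\Theta(k^2/n)}\qquad\text{for } n^{1/4}\lesssim k<\lfloor n/2\rfloor .$$

It involves no assumption on the dimension of the space or on the ratios of its distances. We also show that $\rho(n,k)$ becomes positive at $k\approx\log_2n$, so no fixed size suffices even for separation.

Later work on this framework has considered other embeddings (Hein et al., 2005), efficient evaluation (Gottlieb et al., 2014), and representations by extreme points of the Lipschitz ball (Bredies et al., 2023). On the size of the sets, we know of no results beyond the two above. A related question is that of Liu and Pagès (2020), who ask for which $k$ the mean distances to $k$-point sets determine a distribution on a normed space. There the sets may lie anywhere, and no margin is involved.

The expression $e^{-k^2/n}$ is familiar from approximate inclusion-exclusion and polynomial approximation of the OR function (Linial and Nisan, 1990; Nisan and Szegedy, 1994; Kahn et al., 1996; Buhrman et al., 1999). Our upper bound on $\rho$ adapts arguments from this area. The known approximations, however, do not provide the classifiers we need. Their error gets multiplied by the diameter of the training set, which can be arbitrarily large compared with the margin, and below degree $\sqrt n$ there is no good approximation at all. We therefore construct inclusion-exclusion formulas which are exact on all balls around training points and have small variation along every chain of sets. Exact formulas adapted to a given set system, without the second requirement, were studied by Naiman and Wynn (1992) and Goaoc et al. (2015).

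Section 2 translates the problem into one about set functions, and Section 3 states the main theorem. The classifiers are constructed in Section 4. Section 5 contains the matching examples and treats the soft margin case.

## 2. Set Functions and Distance Functions

Let $S\subset\mathcal X$ be a set of at most $n$ training points, divided into nonempty classes $X^+$ and $X^-$ at distance $\delta$. The optimal value of $(*)$ is $L^*=2/\delta$. It is attained by each of the functions

$$\tfrac2\delta\, d(\cdot,X^-)-1\qquad\text{and}\qquad 1-\tfrac2\delta\, d(\cdot,X^+).\tag{1}$$

We study the spaces

$$\mathcal D_k:=\operatorname{span}\big(\{\mathbb 1\}\cup\{d(\cdot,A);\ A\subset S,\ 1\le|A|\le k\}\big).$$

### 2.1 The Integral Representation

For $A,B\subset S$ let $\chi_A(B)=1$ if $A\cap B=\emptyset$, and $\chi_A(B)=0$ otherwise. Every set function $v:2^S\to\mathbb R$ has a unique expansion $v=\sum_Ac_A\chi_A$, in which $c_\emptyset=v(S)$. The largest $|A|$ with $c_A\neq0$ is the *degree* of $v$. It equals the degree of $v$ as a multilinear polynomial in the indicators $\mathbb 1[a\in B]$.

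An enumeration $a_1,a_2,\dots$ of $S$ defines a chain $B_j=\{a_1,\dots,a_j\}$ with $B_0=\emptyset$. The variation of $v$ along this chain is $\sum_j|v(B_j)-v(B_{j-1})|$, and $V(v)$ denotes its maximum over all chains (cf. Aumann and Shapley, 1974).

For a fixed chain we call $|v(\emptyset)|$ plus the variation the *chain norm* of $v$. This is the $\ell_1$-norm of the coefficients of $j\mapsto v(B_j)$ in the basis of step functions $\mathbb 1[j\ge i]$. These step functions are closed under multiplication, so the chain norm is submultiplicative.

For $z\in\mathcal X$ put $B(z,t):=\{a\in S;\ d(z,a)\le t\}$. If $v(S)=0$, we define

$$f_v(z):=\int_0^\infty v(B(z,t))\,dt .$$

This is a Choquet integral, or Lovász extension (Lovász, 1983), evaluated at the distances from $z$ to the training points.

**Lemma 1 (Integral representation)** *The space $\mathcal D_k$ consists of the functions $b+f_v$ with $b\in\mathbb R$, $v(S)=0$ and $\deg v\le k$. We have $L(f_v)\le V(v)$. Moreover, every finite metric space $S$ with at least two points is contained in a compact metric space on which $L(f_v)=V(v)$ for all such $v$.*

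**Proof** Since $\int_0^\infty\chi_A(B(z,t))\,dt=d(z,A)$, we have $f_v=\sum_Ac_Ad(\cdot,A)$. This is the first claim. It also shows that $f_v(z)=\Phi((d(z,a))_{a\in S})$, where $\Phi(u)=\sum_Ac_A\min_{a\in A}u_a$. On the cone $u_{a_1}\le u_{a_2}\le\cdots$,

$$\Phi(u)=\sum_j\big(v(B_{j-1})-v(B_j)\big)u_{a_j}.\tag{2}$$

Thus $\Phi$ has Lipschitz constant exactly $V(v)$ for the maximum norm, both on $\mathbb R^S$ and on every cube $[\alpha,\beta]^S$ with $\alpha<\beta$. The second claim follows.

For the third, let $\Delta$ and $\eta$ be the largest and the smallest nonzero distance in $S$. Embed $S$ into $\ell_\infty^S$ by $a\mapsto d(a,\cdot)$ and add the cube $[\Delta,\Delta+\eta]^S$. A point $u$ of the cube has distance $u_a$ from $a$, so $f_v=\Phi$ on the cube. ■

Let $\mathcal B:=\{B(x,t);\ x\in S,\ t\ge0\}$ be the family of *training balls*. It contains $S$, has at most $n^2$ members, and is a union of at most $n$ chains.

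**Definition 2 (Detector)** *A set function $v$ detects $A\subset S$ if $v(B)=\chi_A(B)$ for all $B\in\mathcal B$.*

If $v$ detects a nonempty set $A$, then $v(S)=0$ and $f_v=d(\cdot,A)$ on $S$. In particular, by (1) and Lemma 1,

$$v\text{ detects }X^-\quad\Longrightarrow\quad f=\tfrac2\delta f_v-1\text{ is feasible for }(*)\text{ and }L(f)\le V(v)L^*.\tag{3}$$

### 2.2 Three Tools

The first tool is a classical extremal problem for discrete orthogonal polynomials. We derive the form we need in the appendix.

**Lemma 3 (Polynomials concentrated at zero)** *Let $m\ge1$, $0\le\ell\le m$ and $U=\prod_{i=0}^{\ell}\frac{m-i}{m+1+i}$. The minimum of $\sum_{j=1}^mq(j)^2$ over polynomials with $\deg q\le\ell$ and $q(0)=1$ is $U/(1-U)$. Moreover,*

$$1-\frac{(\ell+1)^2}{m+1}\le U\le e^{-(\ell+1)^2/(m+1)},\qquad\text{and}\qquad U\ge4^{-(\ell+1)^2/m}\ \text{ if }\ell<m .$$

The second tool comes from quantum query complexity. Kothari (2014, Theorem 2) shows the following for $K<M\le2^K$. A member of a known set of at most $M$ strings of length $K$ can be identified, with probability at least $2/3$, by $O\big(\sqrt{K\log M/(1+\log(K/\log M))}\big)$ quantum queries. For $M$ polynomial in $K$ this is $O(\sqrt K)$, a case due to Ambainis et al. (2007). The output probabilities of an algorithm with $T$ queries are polynomials of degree at most $2T$ on the whole cube (Beals et al., 2001). Together these results give the next statement.

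**Theorem 4 (Identification polynomials)** *There is an absolute constant $c_0$ with the following property. Let $|G|\le K$, and let $\mathcal E$ be a family of at most $K^4+1$ subsets of $G$. Then there are functions $\pi_E:2^G\to[0,1]$, $E\in\mathcal E$, of degree at most $c_0\sqrt K$ with $\sum_E\pi_E\le1$ and $\pi_E(E)\ge2/3$.*

The third tool is the existence of approximately stable committees, due to Jiang et al. (2020) and based on Cheng et al. (2020). Their argument is reproduced in the appendix.

**Lemma 5 (Stable committees)** *Consider at most $n$ lists, each a linear ordering of a finite set $A$, and an integer $K\ge1$. There is a set $H\subset A$ with $|H|\le3K$ such that each $a\in A$ strictly precedes all of $H$ in at most $8n/K$ lists.*

## 3. The Margin of Order $k$

**Definition 6 (Retained margin)** *Let $L_k$ be the optimal value of $(*)$ over $\mathcal D_k$, with $L_k=\infty$ if no function in $\mathcal D_k$ is feasible. We define $\rho(n,k)$ as the infimum of $L^*/L_k$ over all metric spaces and all training sets of at most $n$ points.*

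**Theorem 7 (Margin of order $k$)** *There are absolute constants $c,c'>0$ such that the following holds for all $n\ge2$ and $k\ge1$.*

1. *$\rho(n,k)=1$ if and only if $k\ge\lfloor n/2\rfloor$.*
2. *If $c'n^{1/4}\le k<\lfloor n/2\rfloor$, then*
$$1-e^{-ck^2/n}\ \le\ \rho(n,k)\ \le\ 1-e^{-15k^2/n}.$$
*The upper bound holds for every $k<\lfloor n/2\rfloor$.*
3. *$\rho(n,k)=0$ if $k<\lfloor\log_2n\rfloor$, and $\rho(n,k)>0$ if $k\ge\log_2n+\frac12\log_2\log_2n+1$.*

One of the classes has at most $\lfloor n/2\rfloor$ points, so the "if" in the first part follows from (1). The remaining lower bounds on $\rho$ come from Theorems 9, 10 and 11, and the upper bounds from Theorems 12 and 13.

## 4. Representer Theorems

By (3), it suffices to construct detectors of small degree and small variation.

### 4.1 Sets Larger than $\sqrt n$

Our basic detector is a product of two polynomials. One makes it exact on the training balls, and the other controls its variation.

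**Lemma 8 (Basic detector)** *Let $K\ge\sqrt n$ and $\lfloor\sqrt K\rfloor\le\ell\le K$ be integers, and let $G\subset S$ with $|G|\le K$. Then $G$ has a detector $N_G$ of degree at most $c_0\sqrt K+2\ell$ with $N_G(\emptyset)=1$ and*

$$V(N_G-\chi_G)\le10\,e^{-(\ell+1)^2/(K+1)}.$$

*In particular, all chain norms of $N_G$ are at most $6$.*

**Proof** Apply Theorem 4 to $\mathcal E=\{B\cap G;\ B\in\mathcal B\}\cup\{\emptyset\}$, and consider the matrix $\Pi=(\pi_E(E'))_{E',E\in\mathcal E}$. Every row of $I-\Pi$ has $\ell_1$-norm at most $2/3$. Hence $\Pi$ is invertible and $\|\Pi^{-1}\|_{\infty\to\infty}\le3$. So there are coefficients $|\gamma_E|\le3$ such that $Q=\sum_E\gamma_E\pi_E$ equals $1$ at $\emptyset$ and vanishes on the rest of $\mathcal E$. Since the $\pi_E$ are nonnegative with sum at most $1$, we have $|Q|\le3$ on all subsets of $G$.

Let $q$ be the minimizer in Lemma 3 for $m=K$, and set

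$$N_G(B):=Q(B\cap G)\,q(|B\cap G|)^2 .$$

This function detects $G$ and has the stated degree. The difference $N_G-\chi_G$ depends only on $B\cap G$. It vanishes if $B\cap G=\emptyset$ and has modulus at most $3q(j)^2$ if $|B\cap G|=j\ge1$. Its variation along any chain is therefore at most

$$6\sum_{j=1}^Kq(j)^2=\frac{6U}{1-U}.$$

As $(\ell+1)^2\ge K+1$, we have $U\le1/e$, and the last expression is at most $10U$. Finally, the chain norms of $N_G$ are at most $2+10/e\le6$. ■

**Theorem 9 (Representer theorem for large sets)** *Let $c_1=\max\{2c_0,13\}$, $c_1\sqrt n\le k\le n$ and $\varepsilon=e^{-k^2/(64n)}$. For every nonempty $A\subset S$ there is $h_A\in\mathcal D_k$ with*

$$h_A=d(\cdot,A)\ \text{ on }S\qquad\text{and}\qquad L\big(h_A-d(\cdot,A)\big)\le\varepsilon .$$

*Consequently $\rho(n,k)\ge1-\varepsilon$.*

**Proof** Use Lemma 8 with $G=A$, $K=n$ and $\ell=\lfloor k/4\rfloor$. The degree is at most $k$, and $V(N_A-\chi_A)\le10e^{-k^2/(32n)}\le\varepsilon$. Take $h_A=f_{N_A}$ and apply Lemma 1. By (3), $\rho(n,k)\ge1/(1+\varepsilon)\ge1-\varepsilon$. ■

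The theorem also controls predictions, because it implies $|h_A(z)-d(z,A)|\le\varepsilon\, d(z,S)$ for every $z\in\mathcal X$. Hence $(h_{X^-}-h_{X^+})/\delta$ has the sign of the 1-nearest neighbor rule wherever the distances to the two classes differ by a factor of more than $1+2\varepsilon$.

### 4.2 Sets Smaller than $\sqrt n$

Below degree $\sqrt n$, Lemma 8 can only be applied to parts of a class. Multiplying the detectors of the parts would add up their degrees. Instead we write the event that a ball meets $A$ as a sum, according to the least element of $A$ in the ball. The committee lemma allows us to recognize this least element by inspecting few points.

**Theorem 10 (Representer theorem for small sets)** *There is an absolute constant $c_2$ such that for every integer $K$ with $\sqrt n\le K\le n$, every nonempty $A\subset S$ has a detector $v$ with $\deg v\le c_2\sqrt K$ and $V(v)\le c_2n/K$.*

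**Proof** For each $x\in S$, list the points of $A$ by increasing distance from $x$, breaking ties arbitrarily. For every training ball $B$, the set $B\cap A$ is an initial segment of one of these lists.

*Step 1: a coloring.* Put $r=\lceil\sqrt{n/K}\rceil$. Color the points of $A$ independently with colors $1,\dots,r^2$, where the color is at most $g$ with probability $g^2/r^4$. Call a point *low* if its color is at most $r$. This happens with probability $1/r^2$.

Call a list *bad* if, for some $g>r$, it has at least three entries of color at most $g$ and the first three of them all have color $g$. Given the set of points of color at most $g$, each of them has color $g$ independently with probability at most $2/g$. So a list is bad with probability at most $\sum_{g>r}8/g^3\le4/r^2$. We fix a coloring for which the number of low points plus the number of bad lists is at most $5n/r^2\le5K$.

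Let $H$ consist of the committee from Lemma 5, the low points, and the first entries of the bad lists. Then $|H|\le8K$. Order $A$ by increasing color, breaking ties arbitrarily, and denote this order by $\prec$. Split $A\setminus H$ into monochromatic *blocks* of size at most $K$, using at most $r^2+n/K\le5n/K$ blocks. We claim:

(a) If $B\in\mathcal B$ meets $A$ but not $H$, then $B$ contains at most two points of the block of the $\prec$-least element of $B\cap A$.

Indeed, this element has a color $g>r$, and every point of $B\cap A$ of color at most $g$ has color $g$. If there were three such points, the list belonging to $B$ would be bad. Its first entry would then lie in $B\cap H$.

*Step 2: witnesses.* Let $a\in A\setminus H$. From each list in which $a$ precedes all of $H$, take the first entry that is $\prec a$, if there is one. Let $W(a)$ be the set of these entries. By Lemma 5, $|W(a)|\le8n/K\le8K$. We claim:

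(b) If $B\in\mathcal B$ contains $a$ and does not meet $H$, then $B\cap W(a)=\emptyset$ if and only if $a$ is the $\prec$-least element of $B\cap A$.

All elements of $W(a)$ are $\prec a$, which gives the "if". Conversely, $a$ precedes all of $H$ in the list belonging to $B$. If $B$ contains an entry $\prec a$, then it contains the first such entry of this list, and that entry lies in $W(a)$.

*Step 3: a cutoff.* We need a polynomial $Z$ of degree $O(\sqrt K)$ with

$$Z(1)=Z(2)=1,\qquad\sum_{j=1}^Kj\,|Z(j)|=O(1).\tag{4}$$

Let $s=\lceil\sqrt K\rceil$. For $t=8K\sin^2\theta$ with $0<\theta\le\pi/2$, put $F(t)=\big(\frac{\sin s\theta}{s\sin\theta}\big)^2$. This Fejér kernel is a polynomial of degree $s-1$ in $t$, and $0\le F(t)\le8/t$. For $t\le2$ we have $s\theta\le\pi/2$, and so $F(t)\ge4/\pi^2$. Hence $Z(t)=(\alpha+\beta t)F(t)^4$ satisfies $Z(1)=Z(2)=1$ for suitable $\alpha,\beta=O(1)$. Then $|Z(j)|=O(j^{-3})$, which gives (4).

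*Step 4: the detector.* Take the detectors of Lemma 8 with $8K$ in place of $K$ and $\ell=\lfloor\sqrt{8K}\rfloor$. Define

$$v(B):=N_H(B)\Big(1-\sum_{\text{blocks }G}\ \sum_{a\in G}Z(|B\cap G|)\,\mathbb 1[a\in B]\,N_{W(a)}(B)\Big).$$

Its degree is $O(\sqrt K)$. Let $B\in\mathcal B$. If $B$ does not meet $A$, then $v(B)=1$. If $B$ meets $H$, then $v(B)=0$. In the remaining case, (b) shows that only the $\prec$-least element of $B\cap A$ contributes to the double sum. By (a) and (4) it contributes $1$, so $v(B)=0$. Thus $v$ detects $A$.

To bound the variation, fix an arbitrary chain and a block $G$. If $a$ is the $i$-th point of $G$ to enter the chain, then $Z(|B\cap G|)\mathbb 1[a\in B]$ has chain norm at most $2\sum_{j=i}^K|Z(j)|$. By submultiplicativity, the sum over $a\in G$ has chain norm at most

$$12\sum_{j=1}^Kj\,|Z(j)|=O(1).$$

There are at most $5n/K$ blocks, and $N_H$ has chain norm at most $6$. Hence $V(v)=O(n/K)$. ■

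For $2c_2n^{1/4}\le k\le c_1\sqrt n$ we apply this with $A=X^-$ and $K=\min\{n,\lfloor(k/c_2)^2\rfloor\}$. By (3), $\rho(n,k)\ge ck^2/n\ge1-e^{-ck^2/n}$ for an absolute constant $c>0$. Together with Theorem 9, this proves the lower bound in part 2 of Theorem 7.

### 4.3 Sets of Logarithmic Size

For separation alone, we can use the known relation between shattering and polynomial interpolation (Frankl and Pach, 1983; Smolensky, 1997).

**Theorem 11 (Separation)** *If $k\ge\log_2n+\frac12\log_2\log_2n+1$, then $\rho(n,k)>0$.*

**Proof** The assumption gives $\binom{k+1}{\lfloor(k+1)/2\rfloor}\ge2^k/\sqrt{k+1}>n$. Let $T\subset S$ have $k+1$ points. The traces of $\mathcal B$ on $T$ form at most $n$ chains, so they include at most $n$ sets of each size. Hence some $E\subset T$ is not a trace. The polynomial

$$\prod_{a\in E}\mathbb 1[a\in B]\prod_{a\in T\setminus E}\big(1-\mathbb 1[a\in B]\big)$$

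then vanishes on $\mathcal B$. On $\mathcal B$, it expresses the monomial belonging to $T$ by monomials of lower degree. Repeating this reduction turns $\chi_{X^-}$ into a detector of degree at most $k$.

For given $n$ there are only finitely many pairs $(\mathcal B,X^-)$ up to relabeling. So these detectors can be chosen with uniformly bounded variation, and (3) applies. ■

In Euclidean $\mathbb R^p$ the same reduction applies to the family of all balls, which shatters no $p+2$ points. So $\mathcal D_{p+1}$ contains the solutions (1). This also follows from the identities of Naiman and Wynn (1992).

## 5. Negative Results

### 5.1 Loss of Margin

The bounds of Sections 4.1 and 4.2 are matched by a training set in which all distances are equal.

**Theorem 12 (Upper bound on the margin)** *Let $m=\lfloor n/2\rfloor$ and $k<m$. Then*

$$\rho(n,k)\le\min\Big\{\frac{2k^2}m,\ 1-\frac13\,2^{-k^2/(m-1)}\Big\}\le1-e^{-15k^2/n}.$$

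**Proof** Take $m$ points of each class, all at mutual distance $1$, inside the compact space of Lemma 1. Then $L^*=2$. Let $f=b+f_v\in\mathcal D_k$ be feasible, and put $L=L(f)=V(v)$. Since $f(a)=b+v(\{a\})$ on $S$, we have $v(\{a\})-v(\{a'\})\ge2$ for $a\in X^+$ and $a'\in X^-$.

Average $v$ over all permutations preserving the classes. This keeps these inequalities and increases neither the degree nor $V(v)$. By the symmetrization argument of Minsky and Papert (1969), the result has the form $p(|B\cap X^+|,|B\cap X^-|)$ for a polynomial $p$ of degree at most $k$. It satisfies

$$p(1,0)-p(0,1)\ge2.\tag{5}$$

By (5), one of $p(1,0)$ and $p(0,1)$ differs from $p(0,0)$ by at least $1$. The two cases are symmetric, so suppose it is the first. Let $P(\tau)$ be the expectation of $p(J,0)$, where $J$ is binomial with parameters $m$ and $\tau$. Then $\deg P\le k$ and $|P'(0)|=m\,|p(1,0)-p(0,0)|\ge m$. On $[0,1]$, the values of $P$ lie in an interval of length at most $L$. Markov's inequality for polynomials gives $|P'(0)|\le k^2L$, and so $L^*/L\le2k^2/m$.

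Again by (5), one of $p(1,0)$ and $p(0,1)$ differs from $p(1,1)$ by at least $1$, and by symmetry we treat the first case. Put $q(t)=p(1,t+1)-p(1,t)$, so that $\deg q\le k-1$ and $|q(0)|\ge1$. Consider two chains from $(0,0)$ to $(1,1)$, one through $(1,0)$ and one through $(0,1)$, both continuing through $(1,2),\dots,(1,m)$. By (5), their first steps have total variation at least $2$, and so do their second steps. Thus

$$2L\ge4+2\sum_{t=1}^{m-1}|q(t)|.$$

Lemma 3 gives $\sum_{t=1}^{m-1}q(t)^2\ge4^{-k^2/(m-1)}$. Hence $L\ge2+\varepsilon$ with $\varepsilon=2^{-k^2/(m-1)}$, and $L^*/L\le1-\varepsilon/3$.

Finally, put $x=k^2/m$. If $x\le1/4$, then $2x\le1-e^{-4x}$. If $x>1/4$, then $\varepsilon/3\ge4^{-x}/3\ge e^{-6x}$. As $m\ge2n/5$, the last inequality of the theorem follows. ■

Sets of size $\sqrt n$ are needed in Euclidean space as well.

**Example 1 (Regular simplex)** Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^{2m}$, let $S$ be the standard basis with $m$ points in each class, and let $k<m$. Here $L^*=\sqrt2$. Let $f=b+f_v\in\mathcal D_k$ be feasible.

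By (2), as $z\to0$ with its distances to $S$ in a fixed strict order, the gradient of $f$ tends to $\sum_j(v(B_j)-v(B_{j-1}))a_j$. So the squared increments of $v$ along any chain sum to at most $L(f)^2$. This property is preserved by the averaging above, after which $p(1,0)-p(0,1)\ge\sqrt2$. By symmetry we may suppose that $q(t)=p(t+1,0)-p(t,0)$ has $q(0)^2\ge1/2$. Lemma 3 yields

$$L(f)^2\ge\sum_{t=0}^{m-1}q(t)^2\ge\frac m{2k^2}.$$

Hence $L^*/L_k\le2k/\sqrt m$.

### 5.2 Loss of Separability

The four-point example of von Luxburg and Bousquet is the parity problem on a square. It extends to all dimensions if we use the XOR metric of Maymounkov and Mazières (2002).

**Theorem 13 (Inseparable classes)** *If $k<\lfloor\log_2n\rfloor$, then $\rho(n,k)=0$.*

**Proof** On $S=\{0,1\}^r$ consider the metric $d(x,x')=\sum_{i=1}^r2^i|x_i-x_i'|$. We show by induction on $r$ that $d(\cdot,A)$ is a polynomial of degree at most $|A|$ in the coordinates. The case $r=0$ is trivial. A bar will denote deletion of the last coordinate.

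If all points of $A$ have the same last coordinate $\beta$, then $d(x,A)=2^r|x_r-\beta|+d(\bar x,\bar A)$, which has degree at most $|A|$. Otherwise the last coordinate splits $A$ into nonempty sets $A_0$ and $A_1$. Since $2^r$ exceeds the sum of the other weights,

$$d(x,A)=(1-x_r)\,d(\bar x,\bar A_0)+x_r\,d(\bar x,\bar A_1).$$

This has degree at most $1+\max\{|A_0|,|A_1|\}\le|A|$.

Now take $r=k+1$ and the labels $y(x)=(-1)^{x_1+\dots+x_r}$. Every $f\in\mathcal D_k$ has degree less than $r$, so $\sum_xy(x)f(x)=0$. Thus $f$ is not feasible. ■

### 5.3 Soft Margin Case

The soft margin Lipschitz classifier solves

$$\text{minimize } L(f)+C\sum_i\xi_i\ \text{ subject to }\ y_if(x_i)\ge1-\xi_i,\ \ \xi_i\ge0 .\tag{$**$}$$

For this problem, von Luxburg and Bousquet obtain a solution in the lattice generated by the distance functions, by interpolating prescribed values with minimal Lipschitz constant. Linear combinations of distances to sets cannot replace the lattice here, however large the sets are.

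**Theorem 14 (No linear representer theorem for the soft margin)** *Let $n\ge4$ be a power of two. There are a compact metric space, an $n$-point subset $S$, and a 1-Lipschitz function $\varphi$ on $S$ such that every $f\in\mathcal D_n$ with $f=\varphi$ on $S$ has $L(f)\ge(n/2)^{0.58}$. Moreover, for some $C>0$ and some training sample consisting of the points of $S$ with repetitions, $(**)$ has no solution in $\mathcal D_n$.*

**Proof** Say that a 1-Lipschitz function $\varphi$ on a finite metric space $S$ has *cost at least* $\kappa$ if $V(v)\ge\kappa$ whenever $f_v-\varphi$ is constant on $S$. On two points we can achieve $\kappa=1$. We show that doubling the number of points can multiply $\kappa$ by any factor below $3/2$. Since $2^{0.58}<3/2$, the first claim then follows from Lemma 1.

Normalize $\min\varphi=0$, put $\Delta=\operatorname{diam}(S)$, and let $R\ge\Delta$. On $S'=\{\pm1\}\times S$, keep the metric within each copy of $S$ and define

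$$d\big((1,x),(-1,x')\big)=R+\varphi(x)+\varphi(x'),\qquad\varphi'(\sigma,x)=\sigma\big(R/2-\varphi(x)\big).$$

This is a metric, and $\varphi'$ is 1-Lipschitz. Suppose that $f_v-\varphi'$ is constant on $S'$. Put $\gamma_\sigma=v(\{\sigma\}\times S)$ and $v_\sigma(B)=v(\{\sigma\}\times B)-\gamma_\sigma$.

The ball of radius $t$ around $(\sigma,x)$ is $\{\sigma\}\times B(x,t)$ for $t<R+\varphi(x)$. For $t=R+\varphi(x)+s$ with $s\ge0$, it depends only on $\sigma$ and $s$. Therefore

$$f_v(\sigma,x)=f_{v_\sigma}(x)+\gamma_\sigma\big(R+\varphi(x)\big)+e_\sigma,$$

where $e_\sigma$ does not depend on $x$, and both $|e_\sigma|$ and $|f_{v_\sigma}(x)|$ are at most $\Delta V(v)$. It follows that $f_{v_\sigma}+(\sigma+\gamma_\sigma)\varphi$ is constant on $S$, so

$$V(v)\ge V(v_\sigma)\ge|\sigma+\gamma_\sigma|\,\kappa .$$

Comparing the two copies at a point with $\varphi(x)=0$ gives $\gamma_1-\gamma_{-1}\ge1-4\Delta V(v)/R$. Averaging the last display over $\sigma$, we obtain $V(v)\ge\big(3/2-2\Delta V(v)/R\big)\kappa$. So $\varphi'$ has cost at least $\frac32\kappa/(1+2\Delta\kappa/R)$, and we may take $R$ as large as we like.

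For the second claim, consider the polytope of 1-Lipschitz functions on $S$ modulo constants. By the first claim and convexity, some vertex $\psi$ has no 1-Lipschitz extension in $\mathcal D_n$. Choose nonzero integers $w(x)$ with sum zero such that $\psi$ is the unique maximizer of $\langle w,\cdot\rangle$ on the polytope. The sample consists of $|w(x)|$ copies of each $x$, with label $\operatorname{sgn}w(x)$.

Every feasible point of $(**)$ satisfies

$$\sum_i\xi_i\ge\|w\|_1-\langle w,f\rangle\ge\|w\|_1-L(f)\langle w,\psi\rangle .$$

For $C_0=1/\langle w,\psi\rangle$, this shows that $f=0$ is optimal and that every solution equals $L(f)\psi$ plus a constant on $S$. By Lipschitz extension, $(**)$ is a linear program in $f|_S$, $\xi$ and $L(f)$. So for $C$ slightly larger than $C_0$, its solutions are among those for $C_0$. Constants are then no longer optimal, since a small positive multiple of $\psi$ does better. A solution in $\mathcal D_n$ would therefore give, after scaling, a 1-Lipschitz extension of $\psi$ in $\mathcal D_n$. ■

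An approximate statement survives if the output is clipped to $[-1,1]$. Let $f^*$ solve $(**)$, and keep only the points with $\xi_i\le2/3$. On these points $3f^*$ is feasible for $(*)$. If $\rho(n,k)>0$, some $f\in\mathcal D_k$ with $L(f)\le3L(f^*)/\rho(n,k)$ is therefore feasible on them too. After clipping, its hinge loss at a discarded point is at most $2\le3\xi_i$. Its objective value is thus within a factor $3/\rho(n,k)$ of the optimum.

## 6. Discussion

The representer theorem for the Lipschitz classifier involves three different set sizes. About $\log_2n$ points per set are needed to separate the classes, about $\sqrt n$ to keep a constant fraction of the margin, and $\lfloor n/2\rfloor$ to keep all of it. For $k\gtrsim n^{1/4}$ the equilateral training set is a worst case, up to the constant in the exponent. Distances on many different scales create no additional loss in this range, although they can make separation impossible when $k<\lfloor\log_2n\rfloor$.

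Some questions remain open. Between the logarithmic threshold and $n^{1/4}$ we have only shown that $\rho(n,k)$ is positive and $O(k^2/n)$. The threshold for separation is determined up to an additive $\frac12\log_2\log_2n+O(1)$, and we do not know the best exponent in Theorem 14. Finally, our results concern what can be represented. The expansions may have superpolynomially many terms, and it would be interesting to know how many sets of size $O(\sqrt n)$ are really required.

## Appendix A. Proofs of Lemmas 3 and 5

**Proof of Lemma 3** Let $\phi_0,\dots,\phi_m$ be the orthonormal polynomials for counting measure on $\{0,\dots,m\}$. Write $U_\ell$ for $U$, with $U_{-1}=1$. The formulas for the discrete Chebyshev polynomials (Szegő, 1975, Section 2.8) give

$$\phi_r(0)^2=\frac{2r+1}{m+1}\prod_{i=1}^r\frac{m+1-i}{m+1+i}=U_{r-1}-U_r .$$

Thus $\sum_{r\le\ell}\phi_r(0)^2=1-U_\ell$. By the Cauchy-Schwarz inequality, the minimum of $\sum_{j=0}^mq(j)^2$ subject to $q(0)=1$ is $1/(1-U_\ell)$. Subtracting the term $j=0$ gives the first claim. The same formula shows that $1-U_\ell\le\sum_{r\le\ell}(2r+1)/(m+1)=(\ell+1)^2/(m+1)$.

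Put $x_i=(2i+1)/(2m+1)$ and $g(x)=\ln\frac{1+x}{1-x}$. Then $\ln(1/U_\ell)=\sum_{i\le\ell}g(x_i)$ and $\sum_{i\le\ell}x_i=(\ell+1)^2/(2m+1)$. The upper bound on $U_\ell$ follows from $g(x)\ge2x$. Since $g(x)/x$ is increasing, $\ln(1/U_\ell)/(\ell+1)^2$ increases with $\ell$. The last bound now follows from $U_{m-1}=\binom{2m}m^{-1}\ge4^{-m}$. ■

**Proof of Lemma 5** We first show that, for $n'$ lists and an integer $t\ge0$, there are a set $H'$ with $|H'|\le t$ and a collection $I$ of at least half of the lists such that each $a$ precedes all of $H'$ in at most $2n'/(t+1)$ lists of $I$. This is trivial for $t=0$.

Let $t\ge1$. If $a$ and the $t$ members of $H'$ are drawn independently from the same distribution, then $a$ strictly precedes $H'$ in a given list with probability at most $1/(t+1)$. By the minimax theorem, there is a random set $H'$ for which every fixed $a$ precedes $H'$ in at most $n'/(t+1)$ lists on average.

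Let $\tau_i$ be a median of the position of the first member of $H'$ in list $i$. If $a$ occurs before position $\tau_i$, then it precedes $H'$ in that list with probability at least $1/2$. So this happens in at most $2n'/(t+1)$ lists. Choose a realization of $H'$ whose first member has position at most $\tau_i$ in at least half of the lists, and let $I$ consist of these lists.

Apply this repeatedly to the remaining lists, with $t=\lfloor K(2/3)^j\rfloor$ in round $j=0,1,\dots$, and let $H$ be the union of the chosen sets. Then $|H|\le3K$, and each $a$ precedes all of $H$ in at most $\sum_j2n\,2^{-j}(3/2)^j/K=8n/K$ lists. ■
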